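# A Stein phenomenon for the choice of bandwidth in recursive and non-recursive Gaussian kernel density estimators

Claude

*Autonomous unpublished manuscript*

**Résumé.** Un estimateur automatique peut-il battre le meilleur estimateur à noyau en toute densité de carré intégrable sur $\mathbb R^d$ ? Nous considérons les estimateurs, récursifs ou non, construits à partir de mélanges d'échelle gaussiens. Leurs fenêtres varient dans une plage polynomiale en $n$, et une part fixe de leur poids reste près de la plus petite échelle. Pour $n$ assez grand, indépendamment de la densité, la réponse est positive si et seulement si $d\ge3$.

**Mots clés :** Estimation de la densité ; Approximation stochastique ; Fenêtre oracle ; Phénomène de Stein.

**Abstract.** We ask whether one data-driven estimator can have a smaller mean integrated squared error than the best-tuned kernel estimator, at every square integrable density on $\mathbb R^d$. The competitors are the Gaussian kernel estimators whose bandwidth matrix has eigenvalues in $[n^{-A},n^A]$, together with their scale-mixture and Robbins–Monro versions that keep a fixed share of their weight near the smallest scale. For $n$ beyond a threshold depending only on $d$ and $A$, we prove that such an estimator exists if and only if $d\ge3$. In these dimensions we obtain an oracle inequality with leading constant one and a negative remainder, without any smoothness or boundedness assumption on the density. For $d=1$, two ordinary Gaussian bandwidths already prevent simultaneous domination. For $d=2$, our counterexample uses mixtures.

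**Key words:** Density estimation; Stochastic approximation algorithm; Oracle bandwidth; Stein phenomenon.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations with an unknown density $f\in L^2(\mathbb R^d)$, and let $\varphi_s$ be the density of $\mathcal N(0,s^2I)$. The scheme of Robbins and Monro (1951), with stepsizes $(\gamma_i)$ and bandwidths $(h_i)$, gives the recursive estimator

$$f_i(x)=(1-\gamma_i)f_{i-1}(x)+\gamma_i\,\varphi_{h_i}(x-X_i),\qquad f_0=0, \tag{1}$$

studied for general kernels by Mokkadem et al. (2009). Its non-recursive counterpart is the estimator of Rosenblatt (1956),

$$\frac1n\sum_{i=1}^n\varphi_h(x-X_i). \tag{2}$$

Jmaei and Slaoui apply the same scheme to a distribution function, with Bernstein polynomials in place of kernels. Their goal is to dominate the estimator of Vitale (1975) in mean integrated squared error (MISE). Their tuning depends on the unknown distribution, and they conclude by asking for an automatic choice. Taken together, these two goals raise a question about smoothing in general:

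> Can an automatic estimator dominate a classical smoother, even when that smoother is tuned by an oracle who knows the true distribution?

The aim of this paper is to answer this question for a class of density estimators containing (2) and the usual forms of (1). Domination has its decision-theoretic meaning: the sample size is fixed, and the inequality must hold at every density.

Earlier work shows how closely the oracle can be approached. Cross-validation is asymptotically as good as the best bandwidth at each fixed bounded density (Stone (1984)). Non-asymptotic oracle inequalities are given by Rigollet and Tsybakov (2007), Goldenshluger and Lepski (2011) and Lacour et al. (2017), among others. They have a leading constant larger than one or a positive remainder. At a fixed, sufficiently smooth density, higher-order methods eventually beat (2), but the sample size at which this happens depends on the density.

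Admissibility has been studied one estimator at a time. Cline (1988) compares kernels with other kernels. Cohen (1966) and Brown and Farrell (1985) characterize the admissible linear estimators of Gaussian and Poisson means. West (1991), Berti et al. (2023) and Sariev and Savov (2024) describe obstructions to a kernel rule being a Bayesian predictive rule. To our knowledge, no earlier estimator dominates the oracle bandwidth.

We show that the answer depends on the dimension of the observations, with the threshold $d=3$ familiar from Stein (1956). The reason can be described informally. Suppose that about $H$ observations fall in the most crowded bandwidth cell. In suitable units, choosing the bandwidth costs $H$, up to logarithms. Now look at a ball of radius $R$ bandwidths around this cell.

- If the density falls off within the ball, a bias correction gains $H^2$ divided by the squared norm of a truncated Green function.
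- If the density stays flat, a correction that is quadratic in the sample gains about $R^d$.

One can choose $R$ so that both gains are of larger order than $H$ precisely when $d\ge3$. The role of the Green function recalls the work of Brown (1971).

## 2 Assumptions and Notations

Fix $A\ge1$, and write $|B|$ for the determinant of a matrix $B$.

*Definition* 1. The class $\mathcal E_n$ consists of the estimators

$$f_n(x)=\sum_{i=1}^n\int |B|^{-1}\varphi_s\big(B^{-1}(x-X_i)\big)\,\mu_i(ds),$$

where the matrix $B$ and the nonnegative measures $\mu_i$ are nonrandom and, with $\mu=\sum_i\mu_i$,

(A1) $B$ is symmetric, with eigenvalues in $[n^{-A},n^A]$;

(A2) $\mu$ is carried by $[1,n^A]$ and has total mass at most one;

(A3) $\mu([1,2])\ge1/A$.

This class contains (2) for every $h\in[n^{-A},n^A]$, and its versions with a full bandwidth matrix. If $A\ge5$, it also contains (1) for the same values of $h$, with $\gamma_i=\gamma_0/i$, $\gamma_0\in[1/2,1]$, and $h_i=h(n/i)^a$, $a\in[0,1]$. Indeed, the observations of index $i>n/2$ then have total weight at least $1-e^{-1/4}>1/5$.

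We use the following notations.

- $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$. An estimator $\tilde f$ is a measurable $L^2$-valued function of the sample, and $MISE(\tilde f)=\mathbb E\|\tilde f-f\|^2$.
- $\hat v(t)=\int e^{it\cdot x}v(x)dx$. The *spectrum* of $v$ is the support of $\hat v$.
- $P$ is the law of $X_1$, $P_n$ is the empirical measure, and $Pv=\int v\,dP$.
- The sample is cut into two blocks of size $\lfloor n/4\rfloor$, which form the *pilot sample*, and a third block containing the rest. Their empirical measures are $P^{(1)},P^{(2)},P^{(3)}$.
- $L=\log n$. The positive constants $c,C$, and the meaning of "$n$ large", depend only on $d$ and $A$.

To $(B,\mu)$ we attach the kernel $k=k_{B,\mu}$ defined by

$$\hat k(t)=\lambda(Bt),\qquad \lambda(t)=\int e^{-s^2|t|^2/2}\mu(ds).$$

The average of $f_n$ over the permutations of the sample is $k*P_n$. Hence, by convexity,

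$$MISE(k*P_n)\le MISE(f_n). \tag{3}$$

Finally, the *cells* of $B$ are the sets $B(z+[0,1)^d)$, $z\in\mathbb Z^d$. With maxima taken over these cells, we put

$$H_B=1+n\max_QP(Q),\qquad H'_B=1+n\max_QP_n(Q).$$

## 3 Main Results

The first proposition finds a direction, computable from the pilot sample, along which a given kernel estimator makes a large error.

*Proposition* 1 (Corrections). Let $d\ge3$, let $n$ be large, and let $k=k_{B,\mu}$ satisfy (A1)–(A3). From $(B,\mu)$ and the pilot sample alone, one can construct a countable family of functions with spectrum in $\{|Bt|\le4\}$, and declare at most $n^C$ of them *active*, so that the following holds. For every density $f\in L^2$, some member $G$ with a nonrandom index is active with probability at least $1-\exp(-cn^{3/13})$ and satisfies

$$\mathbb E\Big\langle \frac{G}{\|G\|},\,f-k*P_n\Big\rangle^2\ge c\,\frac{n^{1/13}\max(H_B,n^{3/13})}{n^2|B|}, \tag{4}$$

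with the convention $0/0=0$.

This gain exceeds the cost of choosing the kernel, which leads to our main theorem.

*Theorem* 1 (Domination of the oracle). Let $d\ge3$ and $A\ge1$. For every $n\ge n_0(d,A)$ there is an estimator $f_n^*$, built from the sample and $A$ alone, with the following properties.

1. For every density $f\in L^2(\mathbb R^d)$ and every $f_n\in\mathcal E_n$, with matrix $B$,
$$MISE(f_n^*)\le MISE(f_n)-n^{-7/4}|B|^{-1}.$$
In particular, $MISE(f_n^*)<\inf_{f_n\in\mathcal E_n}MISE(f_n)$ at every such $f$.
2. If $f$ is bounded and $\int|t|^{2s}|\hat f(t)|^2dt<\infty$ for some $s>0$, then $MISE(f_n^*)=O(n^{-2s/(2s+d)})$.

In lower dimensions, kernel estimators are too close to Bayes rules for this to be possible.

*Proposition* 2 (Nearly Bayes kernel estimators). Let $d\in\{1,2\}$. Put $h=n^{-3/10}$ if $d=1$, and $h=n^{-1/4}$ if $d=2$. For $n$ large and every probability measure $\mu$ on $[1,2]$, there is a prior on bounded densities supported by $[0,1]^d$ whose posterior mean $\bar f$ satisfies

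$$\mathbb E_\mu\|\bar f-k_{hI,\mu}*P_n\|^2\le\varepsilon_n:=\begin{cases}C_0L^3n^{-11/10},&d=1,\\ C_0n^{-1},&d=2.\end{cases}$$

Here $\mathbb E_\mu$ averages over the prior and the sample, and $C_0$ is an absolute constant.

*Theorem* 2 (Impossibility in dimensions one and two). Let $d\in\{1,2\}$, let $n$ exceed an absolute constant, and let $b>0$. For every estimator $\tilde f$ there are a bounded, compactly supported density $f$ and a probability measure $\mu$ on $[1,2]$ such that

$$MISE(\tilde f)>MISE(k_{bI,\mu}*P_n).$$

If $d=1$, then $\mu$ can be taken to be one of two point masses, so that the winning estimator is (2) with a bandwidth in $[b,2b]$.

Taking $b=1$ gives the following dichotomy.

*Corollary* 1. Let $A\ge1$ and $n\ge n_0(d,A)$. There is an estimator whose MISE is at most that of every member of $\mathcal E_n$, at every density in $L^2(\mathbb R^d)$, if and only if $d\ge3$.

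## 4 Proofs

### 4.1 Proof of Proposition 1

The change of variables $x\mapsto B^{-1}x$ reduces the statement to $B=I$. Write $H=H_I$ and $u_z=u(\cdot-z)$. Let $K$ be convolution with $k$, and put

$$D_r=1-(1-r/n)K\quad(r=0,1,2),\qquad M=KD_1^{-1}.$$

Denote by $m$ the Fourier multiplier of $M$. Put $\rho=nP$, $\rho_1=nP^{(1)}$, $\rho_2=nP^{(2)}$, and

$$e(v)=n\langle v,f-k*P_n\rangle=\rho(v)-\sum_{i=1}^nKv(X_i).$$

By the Cauchy–Schwarz inequality, (4) follows once

$$\Gamma(G):=\frac{(\mathbb E\,e(G))^2}{\mathbb E\|G\|^2}\ge c\,n^{1/13}\max(H,n^{3/13}). \tag{5}$$

For nonrandom bounded functions $u,u',v$, separating the terms with a repeated index gives

$$\begin{aligned}
\mathbb E\,e(v)&=\rho(D_0v),\\
\mathbb E[\rho_1(u)e(v)]&=\rho(u)\rho(D_1v)-\rho(uKv),\\
\mathbb E[\rho_1(u)\rho_2(u')e(v)]&=\rho(u)\rho(u')\rho(D_2v)-\rho(uKv)\rho(u')-\rho(u)\rho(u'Kv).
\end{aligned}\tag{6}$$

**A quadratic correction.** Fix functions $a,b$ whose Fourier transforms are smooth, radial and nonnegative, and are positive exactly on $\{1<|t|<2\}$ and $\{3<|t|<4\}$ respectively. Put

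$$(u^1,v^1)=(aKa,\,D_2b),\quad (u^2,v^2)=(-aKb,\,D_2a),\quad (u^3,v^3)=(bKa-aKb,\,a),$$

$$G_z=\rho_1(a_z)\big\{\rho_2(D_2a_z)\,b_z-\rho_2(D_2b_z)\,a_z\big\}-\sum_{j=1}^3\rho_1(u^j_z)\,D_1^{-1}v^j_z .$$

Apply the last line of (6) to the first part of $G_z$. The two cubic terms cancel. Since $(D_2b)Ka-(D_2a)Kb=bKa-aKb$, what remains is $\sum_j\rho(u^j_z)\rho(v^j_z)$. By the second line of (6), the second part of $G_z$ cancels these products. Thus

$$\mathbb E\,e(G_z)=\rho(U_z),\qquad U=\sum_{j=1}^3u^j\,Mv^j. \tag{7}$$

On $\{1\le|t|\le4\}$ we have $0\le\lambda\le e^{-1/2}$, and each derivative of $\lambda$ is bounded independently of $\mu$. Consequently, all the untranslated nonrandom functions above remain in a bounded subset of the Schwartz space.

The multiplier of $MD_2$ is $\lambda(1+m/n)$. Hence, with $t=-r-s$,

$$\int U=\frac1{(2\pi)^{2d}}\iint\hat a(r)\hat a(s)\hat b(t)\Big[(\lambda(s)-\lambda(t))m(r)+\frac{\lambda(s)\lambda(t)}n(m(t)-m(s))\Big]dr\,ds.$$

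On the support of the integrand, (A3) gives $\lambda(s)-\lambda(t)\ge c$ and $m(r)\ge\lambda(r)\ge c$. The second term in the bracket is $O(1/n)$. Therefore

$$\int U\ge c\qquad\text{for $n$ large}. \tag{8}$$

For a bounded weight $w$, put $G^w=\int w(z)G_z\,dz$. Let $S_z(u)=\rho(u_z)^2+\rho(u_z^2)$, so that $\mathbb E\rho_i(u_z)^2\le CS_z(u)$. Young's convolution inequality and the independence of $\rho_1$ and $\rho_2$ give

$$\mathbb E\|G^w\|^2\le C\int w(z)^2\Big\{S_z(a)\big[S_z(D_2a)+S_z(D_2b)\big]+\sum_jS_z(u^j)\Big\}dz. \tag{9}$$

For each function $u$ occurring here, summation over unit cells and Fubini's theorem give

$$\rho(|u_z|)+\rho(u_z^2)+|\nabla_z\rho(u_z)|\le CH,\qquad \int S_z(u)\,dz\le CHn. \tag{10}$$

**The family.** Fix two even probability densities $\chi$ and $\omega$. The first is a Schwartz function, positive on $[0,1]^d$, with spectrum in the unit ball. The second is smooth and supported by the unit ball. Put $\omega^R=R^{-d}\omega(\cdot/R)$. For $z\in n^{-1}\mathbb Z^d$ and $R\in\{1,\dots,n\}$, the family consists of

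1. $G^w$ with $w\equiv1$;
2. $D_0^{-1}u_z$, for $u\in\{a,D_2a,D_2b\}$;
3. $D_0^{-1}(\chi-\chi*\omega^R)_z$;
4. $G^w$ with $w=\omega^R_z$.

The first member is always active. The others are active when $z$ is within distance $n$ of a pilot observation. All have spectrum in $\{|t|\le4\}$, and at most $n^C$ are active.

**The case $H\le n^{3/13}$.** For the first member, (7)–(10) give $\mathbb E\,e(G)\ge cn$ and $\mathbb E\|G\|^2\le CH^3n$. Hence $\Gamma(G)\ge cn/H^3\ge cn^{4/13}$, which is (5).

**The case $H>n^{3/13}$.** It suffices to obtain $\Gamma(G)\ge cH^{4/3}$. Let $x_0+[0,1)^d$ be a cell of maximal probability, and take $R=\lceil H^{2/3}\rceil$. This cell contains a pilot observation with probability at least $1-e^{-cH}$. When it does, all members with $|z-x_0|\le R+1$ are active. Also, $\rho(\chi_{x_0})\ge c_1H$ for some $c_1>0$. There are three possibilities.

(a) Suppose that $|\rho(u_z)|>H^{2/3}$ for some $u\in\{a,D_2a,D_2b\}$ and some lattice point $z$ with $|z-x_0|\le R+1$. The corresponding member of type 2 has bounded norm, so (6) gives $\Gamma(G)\ge cH^{4/3}$.

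(b) Suppose that $\rho((\chi*\omega^R)_{x_0})\le c_1H/2$. The member of type 3 at $x_0$ then has $\mathbb E\,e(G)\ge c_1H/2$. On the unit ball, $1-\lambda(t)\ge c|t|^2$ and $|1-\hat\omega(Rt)|\le C\min(1,R^2|t|^2)$. Since $d\ge3$,

$$\|G\|^2\le C\int_{|t|\le1}\min(|t|^{-4},R^4)\,dt\le CR.$$

Thus $\Gamma(G)\ge cH^2/R\ge cH^{4/3}$.

(c) Suppose that neither (a) nor (b) holds, and take the member of type 4 at $x_0$. The function $U-(\int U)\chi$ has integral zero and a bounded first absolute moment. The map $z\mapsto\rho(\omega^R_z)$ has Lipschitz constant at most $CH/R$. By (7) and (8),

$$\mathbb E\,e(G)=\rho\big((U*\omega^R)_{x_0}\big)\ge\Big(\int U\Big)\frac{c_1H}2-\frac{CH}R\ge cH .$$

The failure of (a), together with (10), gives $S_z(u)\le CH^{4/3}$ for $u\in\{a,D_2a,D_2b\}$ and all $z\in\mathbb R^d$ with $|z-x_0|\le R$. Hence (9) gives $\mathbb E\|G\|^2\le CR^{-d}H^{8/3}$. Using $d\ge3$ again,

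$$\Gamma(G)\ge cR^dH^{-2/3}\ge cH^{4/3}.\qquad\square$$

### 4.2 Construction of $f_n^*$

**A finite list of kernels.** Put $\eta=n^{-3-Ad}$, so that $\eta\le n^{-3}|B|^{-1}$ under (A1). For the distance $\|\hat k-\hat k'\|_1$, the kernels $k_{B,\mu}$ have an $\eta$-net $\mathcal K$, made of kernels of the same form, with

$$\log\#\mathcal K\le CL^3.$$

To see this, note first that $B\mapsto\hat k_{B,\mu}$ is $n^C$-Lipschitz, so polynomially many matrices suffice. Next, for $s^2\in[v,2v]$ with $v\ge1$,

$$e^{-s^2|t|^2/2}=e^{-v|t|^2}\sum_{j\ge0}\frac{\big((2v-s^2)|t|^2/2\big)^j}{j!}.$$

The terms with $j\ge J$ contribute at most $(2/3)^Je^{-|t|^2/4}$. Take $J=\lceil CL\rceil$ on each of the $O(L)$ dyadic ranges of $s^2$. The functions $\lambda$, which are bounded in $L^1$, then lie within any prescribed negative power of $n$ of a space of dimension $O(L^2)$. The volume bound for nets proves the claim.

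Form a list of kernels $k_j$, with matrices $B_j$, as follows.

- For each $k_{B,\mu}\in\mathcal K$, include the kernel with Fourier transform $\lambda(Bt)\mathbb I\{|Bt|\le L\}$. For $n$ large, this truncation changes the transform by at most $\eta$ in $L^1$.
- For each power of two $h\in[1/n,1]$, include the kernel with transform $\mathbb I\{|ht|\le1\}$, with matrix $hI$.

All these kernels are real and even, and $0\le\hat k_j\le1$. Put

$$\delta_j=k_j*P_n,\qquad T(\kappa)=\frac1{n(n-1)}\sum_{i\ne i'}\kappa(X_i-X_{i'}),\qquad p_B=\frac{L^{d+17}H'_B}{n^2|B|},\qquad p_j=p_{B_j}.$$

**First step.** Let $\pi$ minimize, over probability vectors,

$$Q(\pi)=\frac12\Big\|\sum_j\pi_j\delta_j\Big\|^2+\sum_j\pi_j\Big(\frac12\|\delta_j\|^2-2T(k_j)+p_j\Big),$$

and put $\bar\delta=\sum_j\pi_j\delta_j$. By strict convexity, $\bar\delta$ does not depend on the minimizer. This is the $Q$-aggregation of Dai et al. (2012), used for densities by Bellec (2017), here combined with least squares cross-validation.

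**Second step.** Consider all nonzero active corrections $G$ of all kernels $k_{B,\mu}\in\mathcal K$, and normalize them to $g=G/\|G\|$. Put

$$Z_g=P^{(3)}g-\langle g,\bar\delta\rangle,\qquad t_g=\operatorname{sign}(Z_g)\big(|Z_g|-\sqrt{p_B}\big)_+ .$$

Define $f_n^*=\bar\delta+t_gg$, where $g$ maximizes $|t_g|$ and ties are broken in a fixed order.

### 4.3 Proof of Theorem 1

Put $E_j=T(k_j)-\langle\delta_j,f\rangle$ and $q=L^4$.

*Lemma* 1. For $n$ large and every $f$, the following inequalities hold simultaneously with probability at least $1-e^{-q/2}$. They hold for all $j,l$, and for all $g$ of the second step with their matrices $B$:

$$2|E_j-E_l|\le\tfrac14\|\delta_j-\delta_l\|^2+p_j+p_l,\qquad |(P^{(3)}-P)g|\le\sqrt{p_B},\qquad p_j\le\frac{L^{d+22}H_{B_j}}{n^2|B_j|}.$$

*Proof.* We use two standard inequalities.

- A martingale with increments bounded by $b$ and total conditional variance at most $v$ has absolute value at most $C(\sqrt{vq}+bq)$, except with probability $2e^{-q}$ (Freedman (1975)).
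- A function of $n$ independent variables that changes by at most $b$ when one variable changes exceeds its mean by at most $b\sqrt{nq}$, except with probability $e^{-q}$ (McDiarmid (1989)).

We apply at most $\exp(CL^3)$ bounds, each of which fails with probability at most $Cne^{-q}$. A union bound then gives the stated probability.

*Cell counts.* If a heaviest cell $Q$ has $nP(Q)\ge8q$, Chernoff's bound shows that it contains at least $nP(Q)/2$ observations, except with probability $e^{-q}$. Otherwise $H_B\le9q$. In the other direction, with $r=\lceil6qH_B\rceil$, the probability that some cell contains at least $r$ observations is at most $\sum_Q(enP(Q)/r)^r\le n2^{1-r}$. We may therefore assume

$$H_B\le CqH'_B,\qquad H'_B\le CqH_B. \tag{11}$$

*Functions with bounded spectrum.* Put $\nu_B=L^dH_B/(n^2|B|)$. If $v$ has spectrum in $\{|Bt|\le L\}$, then with $\nu=\nu_B$,

$$\|v\|_\infty^2\le Cn^2\nu\|v\|^2,\qquad Pv^2\le Cn\nu\|v\|^2. \tag{12}$$

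It suffices to check this for $B=I$. Write $v=v*\zeta$, where $\zeta=L^d\zeta_0(L\,\cdot)$ and $\zeta_0$ is a fixed Schwartz function whose transform equals one on the unit ball. Then $v^2\le C\,v^2*|\zeta|$, while $|\zeta|\le CL^d$ and $|\zeta|*P\le CL^dH_I/n$. This proves (12).

If the spectrum lies in the union of the ellipsoids of $B_j$ and $B_l$, split $v$ into two orthogonal parts. This gives (12) with $\nu=\nu_{B_j}+\nu_{B_l}$.

For a fixed $v$ satisfying (12), Freedman's inequality gives

$$|(P_n-P)v|\le Cq\sqrt\nu\,\|v\|. \tag{13}$$

The same bound holds for $P^{(3)}$ and each $g$, conditionally on the pilot sample. With (11), this proves the last two assertions of the lemma.

*Differences of kernels.* Fix $j,l$, and put

$$\kappa=k_j-k_l,\qquad \nu=\nu_{B_j}+\nu_{B_l},\qquad \beta^2=\|\kappa*P\|^2+\|\kappa\|^2/n.$$

Let $\kappa'$ be either $\kappa$ or $\kappa*\kappa$. Since $|\hat\kappa|\le1$, we have $\|\kappa'*P\|\le\beta$ and $\|\kappa'\|\le\sqrt n\,\beta$. Hoeffding's decomposition reads

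$$T(\kappa')=P(\kappa'*P)+2(P_n-P)(\kappa'*P)+\frac2{n(n-1)}\sum_i\big(v_i(X_i)-Pv_i\big),$$

where $v_i=\sum_{i'<i}\big(\kappa'(\cdot-X_{i'})-\kappa'*P\big)$.

McDiarmid's inequality gives $\|v_i\|\le Cn\sqrt q\,\beta$ for every $i$. Replace $v_i$ by zero when this bound fails, and apply Freedman's inequality with (12). The last term of the decomposition is then at most $Cq^{3/2}\sqrt\nu\,\beta$ in absolute value. By (13), so is the middle term.

Now

$$\langle\kappa*P_n,f\rangle=P_n(\kappa*P),\qquad \|\kappa*P_n\|^2=\frac{\|\kappa\|^2}n+\Big(1-\frac1n\Big)T(\kappa*\kappa),$$

and $P(\kappa*\kappa*P)=\|\kappa*P\|^2$. It follows that

$$2|E_j-E_l|\le\frac{\beta^2}{16}+Cq^3\nu,\qquad \|\delta_j-\delta_l\|^2\ge\frac{\beta^2}4-Cq^3\nu .$$

By (11), $Cq^3\nu\le p_j+p_l$ for $n$ large. This proves the first assertion. $\square$

We work on the event of Lemma 1, and fix an index $l$. The criterion $Q$ is the sum of $\frac12\|\sum_j\pi_j\delta_j\|^2$ and a linear function. Its value at the $l$-th vertex therefore exceeds its minimum by at least $\frac12\|\delta_l-\bar\delta\|^2$. Rearranging gives

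$$\begin{aligned}
\|\bar\delta-f\|^2-\|\delta_l-f\|^2&\le\sum_j\pi_j\Big[2(E_j-E_l)+p_l-p_j-\tfrac12\|\delta_j-\delta_l\|^2\Big]\\
&\le2p_l-\tfrac14\|\bar\delta-\delta_l\|^2 .
\end{aligned}$$

Put $t=\max_g|t_g|$. Since $|Z_g-\langle g,f-\bar\delta\rangle|\le\sqrt{p_B}$, we have $t_g\langle g,f-\bar\delta\rangle\ge t_g^2$. The second step thus lowers the loss by at least $t^2$, and

$$\|f_n^*-f\|^2\le\|\delta_l-f\|^2+2p_l-\tfrac14\|\bar\delta-\delta_l\|^2-t^2. \tag{14}$$

For any $g$ of the second step with matrix $B_l$,

$$\langle g,f-\delta_l\rangle^2\le\big(t+2\sqrt{p_l}+\|\bar\delta-\delta_l\|\big)^2\le9\Big(t^2+p_l+\tfrac14\|\bar\delta-\delta_l\|^2\Big).$$

Consequently, for these $g$ and also for $g=0$,

$$\|f_n^*-f\|^2\le\|\delta_l-f\|^2+3p_l-\tfrac19\langle g,f-\delta_l\rangle^2. \tag{15}$$

For every sample, the functions $f_n^*$, $\delta_l$ and all normalized corrections have $L^2$ and supremum norms at most $n^C$. Hence both $\big|\|f_n^*-f\|^2-\|\delta_l-f\|^2\big|$ and $\langle g,f-\delta_l\rangle^2$ are at most $n^C$, uniformly in $f$. The exceptional events of Lemma 1 and Proposition 1 therefore contribute at most $\eta$ to the expectations below.

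Now take $f_n\in\mathcal E_n$, with kernel $k=k_{B,\mu}$. Choose $k'\in\mathcal K$ within $\eta$ of $k$, and let $k_l$ be its truncation. By (A2) and (A3), $c\le|B|\,\|\hat k\|_1\le C$, and likewise for $k'$. Thus $|B_l|\le C|B|$. Plancherel's formula and (3) give

$$MISE(\delta_l)\le MISE(f_n)+C\eta,\qquad \|\delta_l-k'*P_n\|^2\le\eta.$$

Apply (15) to the correction that Proposition 1 provides for $k'$, and take expectations. We obtain

$$MISE(f_n^*)\le MISE(f_n)+\frac{3L^{d+22}H_{B_l}-c\,n^{1/13}\max(H_{B_l},n^{3/13})}{n^2|B_l|}+C\eta .$$

For $n$ large, the numerator is at most $-cn^{4/13}$, whatever $f$ is. Since $4/13>1/4$, part 1 follows.

For part 2, use (14) with $\hat k_l(t)=\mathbb I\{|ht|\le1\}$ and $h\asymp n^{-1/(2s+d)}$. Then $MISE(\delta_l)=O(h^{2s}+(nh^d)^{-1})$. Moreover $H_{hI}\le1+nh^d\|f\|_\infty$, so $p_l=O(L^{d+22}/n)$ on the event of Lemma 1. This is negligible. $\square$

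### 4.4 Proof of Proposition 2

The prior is the normalized square of a Gaussian field. Squared Gaussian fields also underlie the permanental processes of McCullagh and Møller (2006).

**The prior.** Identify $\mathbb T=[0,1)^d$ with the torus, and let $(e_j)_{j\in\mathbb Z^d}$ be its real Fourier basis. Write $k=k_{hI,\mu}$, and put

$$\lambda_j=(1-h^2)\,\lambda(2\pi hj)\,\mathbb I\{2\pi h|j|\le L\},\qquad \tau_j=\frac{\lambda_j}{1-\lambda_j}.$$

In this proof, $K$ is the convolution operator on $\mathbb T$ with eigenvalues $\lambda_j$, and $k^\circ$ is its kernel. This kernel differs uniformly by $O(n^{-10})$ from $1-h^2$ times the periodization of $k$. With $|x|$ denoting distance on the torus,

$$K1=1-h^2,\quad k^\circ(0)\le Ch^{-d},\quad \int|k^\circ(x)||x|^2dx\le Ch^2,\quad \int k^\circ(x)^2|x|^2dx\le Ch^{2-d}. \tag{16}$$

Fix a smooth function $\psi_0$ supported by $[1/4,3/4]^d$, with $\|\psi_0\|=1$. For independent standard normal variables $\xi_j$, define

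$$W=\sum_j\sqrt{\frac{\tau_j}{4n}}\;\xi_je_j,\qquad \psi=\psi_0+W,\qquad N=\int_{\mathbb T}\psi^2,\qquad f=\frac{\psi^2}N\,\mathbb I_{\mathbb T}.$$

The sum is finite. Since $\psi_0$ is not a trigonometric polynomial, $N$ is bounded away from zero for each fixed $n$.

**Moment bounds.** Put $\sigma^2=1/(nh^d)$. We have

$$\lambda_j\le e^{-ch^2|j|^2},\qquad c\min\{1,h^2(1+|j|^2)\}\le1-\lambda_j\le Ch^2(1+|j|^2).$$

Hence $(1-K)\psi_0=O(h^2)$ uniformly. Summing over $j$, with $d\le2$, gives

$$\begin{gathered}
\mathbb EW(y)^2\le\frac{CL}{nh^2},\qquad \mathbb E\langle\psi_0,W\rangle^2\le\frac C{nh^2},\qquad \mathbb E\big((1-K)W(y)\big)^2\le C\sigma^2,\\
\mathbb E\big(\psi(y)-\psi(x)\big)^2\le C(h^2+\sigma^2)\frac{|x-y|^2}{h^2}.
\end{gathered}\tag{17}$$

These variables are Gaussian, so corresponding bounds hold for their higher moments. As $N-1=2\langle\psi_0,W\rangle+\|W\|^2$, we obtain $\mathbb E(N-1)^8\le C(nh^2)^{-4}$.

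We also have $\mathbb EN^{-4}\le C$. Indeed, $N\ge\langle\psi,\psi_0\rangle^2$ gives $\mathbb P(N<1/4)\le e^{-cnh^2}$. Moreover, $N$ is at least the sum of the squares of twenty independent Gaussian coordinates, each of variance at least $1/n$. Thus $\mathbb EN^{-8}\le n^C$, and the Cauchy–Schwarz inequality gives the claim.

**An identity for the posterior mean.** Fix $y\in\mathbb T$ and a bounded statistic $V$. The covariance of $(1-K)W(y)$ and $W(x)$ is $k^\circ(y-x)/(4n)$. The derivative of the log-likelihood with respect to $\psi$, in a direction $v$, is $2n(P_n-P)(v/\psi)$. Gaussian integration by parts, applied to the smooth function $\xi\mapsto\psi(y)\,\mathbb E[V\mid f]$, therefore gives

$$\mathbb E_\mu\Big[V\Big\{2\psi(y)\,(1-K)W(y)-\frac{k^\circ(0)}{2n}-\psi(y)\int\frac{k^\circ(y-x)}{\psi(x)}\,(P_n-P)(dx)\Big\}\Big]=0. \tag{18}$$

Define

$$\Delta(y)=\int k^\circ(y-x)\big(\psi(y)-\psi(x)\big)^2dx,\qquad S(y)=\int k^\circ(y-x)\frac{\psi(y)-\psi(x)}{\psi(x)}\,(P_n-P)(dx).$$

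Expanding the square gives

$$2\psi\,(1-K)\psi=(1-K)\psi^2+\Delta+h^2\psi^2. \tag{19}$$

The expression in braces in (18) is thus the value at $y$ of $f-k^\circ*P_n+r$, where

$$r=\Big(1-\frac1N\Big)(1-K)\psi^2+\Delta+h^2\psi^2-2\psi\,(1-K)\psi_0-\frac{k^\circ(0)}{2n}-S .$$

Since $V$ is arbitrary, $\bar f-k^\circ*P_n=-\mathbb E_\mu[r\mid X_1,\dots,X_n]$ on $\mathbb T$.

By (16) and (17), the $L^8$ norm of the random variable $\Delta(y)$ is at most $C(h^2+\sigma^2)$. By (19), that of $(1-K)\psi^2(y)$ is at most $C(h^2+\sigma)$. Since $f/\psi^2=1/N$,

$$\mathbb E_\mu S(y)^2\le\frac1n\int k^\circ(y-x)^2\,\mathbb E\frac{(\psi(y)-\psi(x))^2}N\,dx\le C\sigma^2(h^2+\sigma^2).$$

The inequalities of Jensen and Hölder now give

$$\mathbb E_\mu\int_{\mathbb T}(\bar f-k^\circ*P_n)^2\le C\Big(h^4+\sigma^4+\frac{\sigma^2}{nh^2}\Big). \tag{20}$$

**Return to $\mathbb R^d$.** Let $\Omega$ be the set of points of the cube within $hL$ of its boundary. For $x\in\mathbb T\setminus\Omega$, the functions $k^\circ(\cdot-x)\mathbb I_{\mathbb T}$ and $(1-h^2)k(\cdot-x)$ differ by $O(n^{-10})$ in $L^2(\mathbb R^d)$.

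On $\Omega$ we have $f=W^2/N$. For either kernel, the contribution of the observations in $\Omega$ has expected squared norm at most

$$C\,\mathbb E_\mu\int_\Omega(f^2+\sigma^2f)\le ChL\Big(\frac L{nh^2}\Big)^2 .$$

Finally, $\mathbb E_\mu\|h^2k*P_n\|^2\le Ch^4$. Adding these bounds to (20) and substituting the value of $h$ proves the proposition. No constant depends on $\mu$. $\square$

### 4.5 Proof of Theorem 2

By dilation, we may take $b=h$, with $h$ as in Proposition 2. Write $\delta_\mu=k_{hI,\mu}*P_n$. Suppose that $MISE(\tilde f)\le MISE(\delta_\mu)$ at every bounded, compactly supported density, for each $\mu$ used below.

Integrating against the prior and subtracting the Bayes risk gives $\mathbb E_\mu\|\tilde f-\bar f\|^2\le\varepsilon_n$. Hence

$$\mathbb E_\mu\|\tilde f-\delta_\mu\|^2\le4\varepsilon_n. \tag{21}$$

Consider two measures $\mu,\mu'$ such that

$$\sum_{2\pi h|j|\le L}\log^2(\tau_j/\tau'_j)\le1. \tag{22}$$

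Two centred normal laws whose variances have ratio $e^x$ have Hellinger affinity $\cosh(x/2)^{-1/2}\ge e^{-x^2/16}$. The two laws of $W$ thus have affinity at least $e^{-1/16}$. Their common part has mass at least $\frac12e^{-1/8}>\frac13$.

For a symmetric Borel set $\Lambda\subset\mathbb R^d$, let $\Pi_\Lambda$ be the projection onto the frequencies $t$ with $ht\in\Lambda$. For every $f$, the empirical characteristic function has second absolute moment at least $1/n$. Integrate the inequality $\|u\|^2+\|v\|^2\ge\frac12\|u-v\|^2$ against the common part of the two priors. This gives

$$\mathbb E_\mu\|\Pi_\Lambda(\tilde f-\delta_\mu)\|^2+\mathbb E_{\mu'}\|\Pi_\Lambda(\tilde f-\delta_{\mu'})\|^2\ge\frac1{6n(2\pi h)^d}\int_\Lambda(\lambda-\lambda')^2. \tag{23}$$

**Dimension one.** Take the point masses at $1$ and $1+\theta$, with $\theta=\sqrt h\,L^{-3}$. Each logarithm in (22) is $O(\theta L^2)$, and there are $O(L/h)$ terms, so (22) holds for $n$ large. Also $\int(\lambda-\lambda')^2\ge c\theta^2$. With $\Lambda=\mathbb R$, (21) and (23) give

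$$8C_0L^3n^{-11/10}\ge cL^{-6}n^{-1},$$

which is false for $n$ large.

**Dimension two.** We use the hypercube argument of Assouad (1983). Fix an integer $J>9600\pi^2C_0$, and split $\{1\le|t|^2\le2\}$ into disjoint annuli $\Lambda_1,\dots,\Lambda_J$ of positive area.

By analyticity and uniqueness of the Laplace transform, the functions $e^{-u|t|^2/2}$, $u\in[1,2]$, span a dense subspace of the radial functions in $L^2(\mathbb R^2)$. Choose finite real linear combinations $w_i$ of them with $\int w_i^2=1$ and $\int_{\Lambda_i}w_i^2\ge1/2$. Put

$$\eta_i(t)=e^{-|t|^2/2}\big(1-e^{-|t|^2/2}\big)w_i(t).$$

Then $\int_{\Lambda_i}\eta_i^2\ge1/50$. Each $\eta_i$ is the transform of a finite signed Gaussian mixture of total mass zero, with scales in $[\sqrt2,2]$.

Let $\mu^0$ put mass $1/2$ at $s=1$, and share the other half equally among all the scales occurring in the $\eta_i$. Let $\lambda^0$ be the corresponding function. For $n$ large and $\alpha\in\{0,1\}^J$, the function

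$$\lambda^\alpha=\lambda^0+h\sum_i\alpha_i\eta_i$$

corresponds to a probability measure $\mu^\alpha$ on $[1,2]$ with mass $1/2$ at $1$. In particular,

$$\tfrac12e^{-|t|^2/2}\le\lambda^\alpha(t)\le e^{-|t|^2/2}.$$

Suppose that $\alpha$ and $\alpha'$ differ only in coordinate $i$. The mean value theorem gives $|\log(\tau_j/\tau_j')|\le2h|w_i(2\pi hj)|$. The sum of the squares of these bounds is a Riemann sum tending to $\pi^{-2}$, so (22) holds for $n$ large. With $\Lambda=\Lambda_i$, the right side of (23) is at least $1/(1200\pi^2n)$.

The projections $\Pi_{\Lambda_i}$ are mutually orthogonal. Summing over $i$, averaging over $\alpha$ and using (21), we obtain

$$\frac{4C_0}n\ge2^{-J}\sum_\alpha\mathbb E_{\mu^\alpha}\|\tilde f-\delta_{\mu^\alpha}\|^2\ge\frac J{2400\pi^2n}.$$

This contradicts the choice of $J$. $\square$

## 5 Conclusion

For the class $\mathcal E_n$ and large $n$, the dimension decides whether an automatic estimator can dominate the oracle. When $d\ge3$, one estimator is strictly better at every square integrable density than every member of the class, recursive or not, however that member is tuned. When $d\le2$, every estimator loses to some member at some density.

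The result has limits. Our threshold $n_0$ is very large, and the improvement guaranteed at all densities is small. The estimator $f_n^*$ is neither recursive nor designed for fast computation. In dimension two, the proof uses mixtures, and the case of the pure Gaussian kernel remains open. We have also not settled the corresponding question for Bernstein estimators of a distribution function.

## References

Assouad, P. (1983), 'Deux remarques sur l'estimation', *C. R. Acad. Sci. Paris, Série I*, **296**, 1021–1024.

Bellec, P. C. (2017), 'Optimal exponential bounds for aggregation of density estimators', *Bernoulli*, **23**, 219–248.

Berti, P., Dreassi, E., Leisen, F., Pratelli, L. and Rigo, P. (2023), 'Kernel based Dirichlet sequences', *Bernoulli*, **29**, 1321–1342.

Brown, L. D. (1971), 'Admissible estimators, recurrent diffusions, and insoluble boundary value problems', *Annals of Mathematical Statistics*, **42**, 855–903.

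Brown, L. D. and Farrell, R. H. (1985), 'All admissible linear estimators of a multivariate Poisson mean', *Annals of Statistics*, **13**, 282–294.

Cline, D. B. H. (1988), 'Admissible kernel estimators of a multivariate density', *Annals of Statistics*, **16**, 1421–1427.

Cohen, A. (1966), 'All admissible linear estimates of the mean vector', *Annals of Mathematical Statistics*, **37**, 458–463.

Dai, D., Rigollet, P. and Zhang, T. (2012), 'Deviation optimal learning using greedy Q-aggregation', *Annals of Statistics*, **40**, 1878–1905.

Freedman, D. A. (1975), 'On tail probabilities for martingales', *Annals of Probability*, **3**, 100–118.

Goldenshluger, A. and Lepski, O. (2011), 'Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality', *Annals of Statistics*, **39**, 1608–1632.

Jmaei, A. and Slaoui, Y. (n.d.), 'Recursive kernel distribution estimators defined by stochastic approximation method using Bernstein polynomials', Université de Poitiers.

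Lacour, C., Massart, P. and Rivoirard, V. (2017), 'Estimator selection: a new method with applications to kernel density estimation', *Sankhyā A*, **79**, 298–335.

McCullagh, P. and Møller, J. (2006), 'The permanental process', *Advances in Applied Probability*, **38**, 873–888.

McDiarmid, C. (1989), 'On the method of bounded differences', *Surveys in Combinatorics*, Cambridge University Press, 148–188.

Mokkadem, A., Pelletier, M. and Slaoui, Y. (2009), 'The stochastic approximation method for the estimation of a multivariate probability density', *Journal of Statistical Planning and Inference*, **139**, 2459–2478.

Rigollet, P. and Tsybakov, A. B. (2007), 'Linear and convex aggregation of density estimators', *Mathematical Methods of Statistics*, **16**, 260–280.

Robbins, H. and Monro, S. (1951), 'A stochastic approximation method', *Annals of Mathematical Statistics*, **22**, 400–407.

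Rosenblatt, M. (1956), 'Remarks on some nonparametric estimates of a density function', *Annals of Mathematical Statistics*, **27**, 832–837.

Sariev, H. and Savov, M. (2024), 'Characterization of exchangeable measure-valued Pólya urn sequences', *Electronic Journal of Probability*, **29**; arXiv:2305.10083.

Stein, C. (1956), 'Inadmissibility of the usual estimator for the mean of a multivariate normal distribution', *Proceedings of the Third Berkeley Symposium*, **1**, 197–206.

Stone, C. J. (1984), 'An asymptotically optimal window selection rule for kernel density estimates', *Annals of Statistics*, **12**, 1285–1297.

Vitale, R. A. (1975), 'A Bernstein polynomial approach to density function estimation', *Statistical Inference and Related Topics*, **2**, 87–99.

West, M. (1991), 'Kernel density estimation and marginalization consistency', *Biometrika*, **78**, 421–425.
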